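# A Total Variation Diffusion Limit and Sharp Warm-Start Mixing Times for Moreau–Yosida MALA on Generalized Lasso Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a product of Laplace distributions, one coordinate of the Moreau–Yosida Metropolis-adjusted Langevin algorithm (MY-MALA) is known to have a diffusion limit, which is fastest at acceptance rate 0.360. We prove a diffusion limit for the law of the entire state vector, on non-smooth targets without product structure. From any warm start, and uniformly after any diverging number of steps, this law is asymptotically equal in total variation to that of a time-changed Langevin diffusion. The result holds for log-concave targets whose gradient increments satisfy a law of large numbers, a decorrelation condition and exponential moment bounds.

We verify these conditions for generalized Lasso posteriors, with step size $\ell^2d^{-2/3}$ and proximal parameter $o(d^{-1/2})$. We require a convex data term with Lipschitz gradient, a bounded and possibly dense analysis operator with uniformly non-parallel rows, a Poincaré constant $o(d)$, and a positive limiting density of kinks. For these posteriors the warm-start mixing time is asymptotic to an explicit multiple of $d^{2/3}$ times that of the diffusion. It is minimized over $\ell$ at acceptance rate 0.360.

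## 1 Introduction

Many Markov chain Monte Carlo methods for a density $\pi\propto e^{-G}$ on $\mathbb R^d$ are modelled on the Langevin diffusion
$$dL_t=dB_t-\tfrac12\nabla G(L_t)\,dt. \tag{1}$$
The Metropolis-adjusted Langevin algorithm (MALA) proposes an Euler step of size $\sigma^2$ and corrects it by rejection. In imaging and sparse regression, $G$ contains an $\ell^1$ or total variation penalty and so has kinks. For such targets Pereyra [21] proposed to build the step from the Moreau–Yosida envelope of $G$, which leads to MY-MALA.

Crucinio, Durmus, Jiménez and Roberts [7] found that kinks change how this algorithm should be tuned. On $d$ independent Laplace variables, the step size must be of order $d^{-2/3}$. The first coordinate then converges to a diffusion whose speed is greatest at acceptance rate 0.360. Their simulations suggest the same scaling when a Gaussian term or a total variation penalty is present.

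Two questions separate this result from the applications that motivate it. First, the posteriors of interest are not products, and both the data term and the penalty can couple all the variables. Second, a limit for one coordinate does not determine how long the chain takes to mix. We address both. Our contributions are the following.

1) **A diffusion limit for the whole law** (Theorem 2). Let $P$ be the kernel of the chain, $a$ its limiting acceptance rate and $T_t$ the semigroup of (1). For log-concave targets satisfying the conditions A0–A2 below, we prove
$$\|\nu P^n-\nu T_{a\sigma^2n}\|_{\rm TV}\to0\qquad\text{as } d,n\to\infty,$$
uniformly over warm starts $\nu$. There is no upper limit on $n$. The conditions concern increments of the gradient and involve neither a Hessian bound nor a product structure.

2) **The acceptance rate from a law of large numbers** (Theorem 1). If squared gradient increments along the proposal converge to constants, then the log-acceptance ratio is asymptotically Gaussian, with a variance given explicitly by these constants. This step does not need convexity.

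3) **Sharp mixing times for generalized Lasso posteriors** (Theorem 3). Under the structural condition A3, with $\sigma^2=\ell^2d^{-2/3}$ and proximal parameter $o(d^{-1/2})$, we find the ratio of the warm-start mixing times of MY-MALA and of (1), up to a factor $1+o(1)$. The best $\ell$ has acceptance rate 0.360. Anisotropic total variation on a full image grid is included.

Section 2 describes the algorithms and earlier work. Section 3 states the results, Section 4 gives their practical consequences, and Section 5 discusses their limits. The proofs are in the appendices.

## 2 Background

### 2.1 MY-MALA algorithms

For convex $G$ and $\lambda>0$, let $G^\lambda(x)=\min_y\{G(y)+|x-y|^2/(2\lambda)\}$, and set $G^0=G$. We use two standard properties:
$$\nabla G^\lambda(x)\in\partial G\big(x-\lambda\nabla G^\lambda(x)\big),\qquad |\nabla G^\lambda(x)|\le\min_{v\in\partial G(x)}|v|. \tag{2}$$

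We allow any surrogate potential $G_1$ in the proposal. Write $G_0=G$ and $g_i=\nabla G_i$, defined almost everywhere. From $x$, the algorithm draws $y$ from
$$q(x,\cdot)=\mathrm N\big(x-\tfrac12\sigma^2g_1(x),\,\sigma^2I_d\big)$$
and accepts it with probability $1\wedge e^{\Psi}$, where
$$\Psi=\log\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}.$$
The resulting kernel is $P$. MY-MALA is the case $G_1=G^\lambda$. The choice $\lambda=\sigma^2/2$ gives the P-MALA of [21], and $\lambda=0$ gives subgradient MALA.

Fix $b\ge2$ and $\epsilon\in(0,1/2)$, independent of $d$. A probability measure $\nu$ is *warm* if $\nu\le b\pi$. The mixing times of the chain and of the diffusion are
$$n_{\rm mix}=\inf\{n:\sup_{\nu\text{ warm}}\|\nu P^n-\pi\|_{\rm TV}\le\epsilon\},\qquad t_{\rm mix}=\inf\{t:\sup_{\nu\text{ warm}}\|\nu T_t-\pi\|_{\rm TV}\le\epsilon\}.$$
The Poincaré constant $C_{\rm P}$ is the best constant in $\operatorname{Var}_\pi w\le C_{\rm P}\,\pi(|\nabla w|^2)$.

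### 2.2 Optimal scaling and related works

The rates 0.234 for random walk Metropolis and 0.574 for MALA were obtained on smooth product targets in [25, 26]. Products of lower regularity are treated in [9, 29, 7], and [8] gives a recent general treatment of scaled products. Among these works, [7] is the closest to ours.

Beyond products, [4, 23, 22] consider changes of measure from product or Gaussian laws, and [30] treats random walk Metropolis on more general smooth targets. Sherlock [28] derives the 0.234 rule from concentration conditions on the target. Our assumption A1 is in the same spirit. Complexity bounds for a single coordinate, in a weak metric, are deduced from diffusion limits in [27]. The use of Dirichlet forms in optimal scaling is due to [31].

Non-asymptotic results control the whole law, but only up to constants or logarithms, so they do not identify an optimal acceptance rate. Chewi et al. [6] compare MALA with (1) through Girsanov's theorem on smooth targets, and we borrow this idea. For non-smooth targets, Liu and Tong [16] bound the spectral gap of MALA, with a step size of order $d^{-2}$ for the $\ell^1$ penalty. The samplers in [19, 15] are different algorithms, which need a sampling oracle for the penalty. We know of no earlier published diffusion limit in total variation, or sharp mixing time, for MY-MALA on non-smooth targets.

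Our proofs use forward–backward martingale decompositions [17, 11] and Gaussian integration by parts as in [20]. We also view $P$ as a walk among random conductances, an idea from homogenization [13, 1].

## 3 Optimal scaling of MY-MALA

The objects $\pi$, $G_i$, $\sigma$ and $P$ depend on $d$. Limits are taken as $d\to\infty$ unless stated otherwise.

### 3.1 General targets

The first assumption requires no uniformity in $d$.

**A0.** The potentials $G_0$ and $G_1$ are locally Lipschitz, their gradients grow at most polynomially, and $\pi$ has moments of all orders.

Under A0, equation (1) defines a non-explosive diffusion that is reversible for $\pi$ [12]. Let $X\sim\pi$ and $Z\sim\mathrm N(0,I_d)$ be independent. The proposal with step size $u\sigma^2$ is
$$Y_u=X-\tfrac12u\sigma^2g_1(X)+\sigma\sqrt u\,Z.$$

**A1.** There are continuous functions $\gamma_{ij}:[0,\infty)\to[0,\infty)$, for $i,j\in\{0,1\}$, such that
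$$\mathbb E\,\Big|\,\sigma^2|g_i(Y_u)-g_j(X)|^2-\gamma_{ij}(u)\Big|\to0$$
uniformly for $u$ in bounded subsets of $[0,\infty)$.

**Theorem 1.** *Assume A0 and A1. Then $\gamma_{01}=\gamma_{10}$, each $\gamma_{ij}$ is $C^1$ on $(0,\infty)$, and*
$$V=\gamma_{01}(1)-\frac12\int_0^1\gamma_{00}(u)\,du-\frac14\gamma_{11}(1)-\frac12\gamma_{11}'(1) \tag{3}$$
*is nonnegative. At stationarity, $\Psi$ converges in law to $\mathrm N(-V/2,V)$. The mean acceptance probability converges to $a=2\Phi(-\sqrt V/2)$, where $\Phi$ is the standard normal distribution function.*

*Proof.* See Appendix A. ∎

To follow the chain over long times we need a further assumption. In it, $(L_t)$ is the stationary solution of (1).

**A2.**

(a) $G$ is convex.

(b) $2\gamma_{01}(u)-\gamma_{00}(u)-\gamma_{11}(u)\to0$ as $u\to\infty$.

(c) For every $\theta>0$,
$$\limsup_{d\to\infty}\ \sup_{t\le\sigma^2}\ \mathbb E\exp\big(\theta\sigma^2|g_0(L_t)-g_1(L_0)|^2\big)<\infty.$$

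Condition (b) says that the gradient error $g_1-g_0$ decorrelates over many steps. It is automatic when $G_1=G$. Condition (c) limits the probability of states at which the chain almost always rejects.

**Theorem 2.** *Assume A0–A2, and let $a$ be as in Theorem 1. For every sequence $n_d\to\infty$,*
$$\sup_{n\ge n_d}\ \sup_{\|w\|_\infty\le1}\ \|P^nw-T_{a\sigma^2n}w\|_{L^2(\pi)}\to0. \tag{4}$$
*In particular,*
$$\sup_{n\ge n_d}\ \sup_{\nu\text{ warm}}\ \|\nu P^n-\nu T_{a\sigma^2n}\|_{\rm TV}\to0.$$
*If also $C_{\rm P}/\sigma^2\to\infty$, then*
$$n_{\rm mix}=(1+o(1))\,\frac{t_{\rm mix}}{a\sigma^2}. \tag{5}$$

*Proof.* See Appendix B. ∎

### 3.2 Generalized Lasso targets

We now take a probability density $\pi\propto e^{-G}$ with
$$G(x)=f(x)+\sum_{j=1}^Nm_j|r_j(x)|,\qquad r_j(x)=e_j\cdot x-c_j, \tag{6}$$
where the $e_j$ are unit vectors. Let $p_j$ be the continuous density of $r_j(X)$ under $\pi$.

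**A3.** For a constant $\Lambda\ge1$ independent of $d$:

(a) $f$ is convex and $\nabla f$ is $\Lambda$-Lipschitz.

(b) $0\le m_j\le\Lambda$, $\ \sum_j(e_j\cdot x)^2\le\Lambda|x|^2$ for all $x$, and $|e_j\cdot e_l|\le1-1/\Lambda$ for $j\ne l$.

(c) $C_{\rm P}=o(d)$.

(d) The kink density $\kappa_d=d^{-1}\sum_jm_j^2p_j(0)$ converges to some $\kappa>0$.

No sparsity is asked of $f$ or of the $e_j$. Conditions (a) and (b) make $\kappa_d$ bounded, by (22) below. So (d) holds along a subsequence unless $\kappa_d\to0$.

Write $\mathsf c=\mathbb E|Z_1|=0.7978\ldots$

**Theorem 3.** *Assume A3. Run MY-MALA with $\sigma^2=\ell^2d^{-2/3}$, for fixed $\ell>0$, and with $0\le\lambda=o(d^{-1/2})$. Then A0–A2 hold, with $\gamma_{ij}(u)=4\mathsf c\kappa\ell^3\sqrt u$ for all $i,j$. The limiting acceptance rate is*
$$a(\ell)=2\Phi\Big(-\sqrt{\mathsf c\kappa\ell^3/6}\Big),$$
*the diffusion limit (4) holds, and*
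$$n_{\rm mix}=(1+o(1))\,\frac{d^{2/3}}{\ell^2a(\ell)}\,t_{\rm mix}. \tag{7}$$
*The coefficient $1/(\ell^2a(\ell))$ has a unique minimizer, at which $a(\ell)=0.360$ to three decimals.*

*Proof.* See Appendix C. ∎

**Example 1 (Laplace target).** For $G(x)=\sum_i|x_i|$ we have $\kappa=1/2$, and $a(\ell)$ is the acceptance rate found in [7]. Statements (4) and (7) go beyond [7] even here.

**Example 2 (Total variation denoising).** On a graph of bounded degree with at least a fixed multiple of $d$ edges, take
$$G(x)=\tfrac12|x-y|^2+m\sum_{i\sim i'}|x_i-x_{i'}|,$$
with fixed $m>0$ and uniformly bounded data $y_i$. Then $|e_j\cdot e_l|\le1/2$ and $C_{\rm P}\le1$, so A3(a)–(c) hold. Given the other pixels, $x_i$ has a Gaussian density centred at $y_i$, multiplied by the exponential of a uniformly Lipschitz function. The pixels are therefore uniformly tight, and their conditional densities are bounded below on compact sets. Hence $\liminf\kappa_d>0$, and Theorem 3 applies along every subsequence on which $\kappa_d$ converges.

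## 4 Practical implications

Under A3, and among step sizes of the form $\ell^2d^{-2/3}$, tuning to acceptance rate 0.360 asymptotically minimizes the warm-start mixing time itself. At the optimum,
$$\sigma^2\approx3.41\,(\kappa d)^{-2/3},\qquad n_{\rm mix}\approx0.81\,(\kappa d)^{2/3}\,t_{\rm mix}.$$
The cost splits into two factors. The global geometry of the posterior enters through $t_{\rm mix}$. The price of discretization depends only on the kink density.

The same tuning serves all bounded observables at once. By (4), the stationary autocovariance of any of them at lag $n\to\infty$ equals that of the diffusion at time $a\sigma^2n$, up to $o(1)$. This includes functions of all the pixels, such as the indicator of a highest posterior density region.

Finally, all choices $\lambda=o(d^{-1/2})$ give the same mixing time to first order. In this range, which includes P-MALA and subgradient MALA, one may use whichever of the proximal map and the subgradient is cheaper.

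## 5 Discussion

The results have the following limits. They are asymptotic, come without a rate, and concern warm starts. The optimization in Theorem 3 is over fixed $\ell$, and we do not analyze step sizes of other orders. Assumption A1 is designed for rough targets and does not cover the $d^{-1/3}$ regime of smooth MALA. We have not verified A1 and A2 for isotropic total variation or for larger $\lambda$, and A0 excludes hard constraints.

## Appendix A. Proof of Theorem 1

In the appendices, "bounded" means bounded uniformly for large $d$, and $C$ denotes a constant independent of $d$. In Appendices A and B we replace $x$ by $x/\sigma$ and $t$ by $t/\sigma^2$, so that $\sigma=1$.

Up to negligible terms, the log-acceptance ratio is the difference of a backward and a forward martingale. Each is asymptotically Gaussian, but they have different filtrations. The main task is to find their joint law.

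### A.1 Change of measure and inner products

Let $(X_t)$ be the canonical process, with filtration $(\mathcal F_t)$, and put
$$U^i_t=g_i(X_t),\qquad D^i_t=U^i_t-U^1_0.$$
We use two laws, both with $X_0\sim\pi$:
$$\mathbb P:\ dX_t=dB_t-\tfrac12U^0_t\,dt,\qquad\qquad\mathbb Q:\ X_t=X_0-\tfrac t2U^1_0+W_t.$$
Here $B$ is a $\mathbb P$-Brownian motion, $W$ is a $\mathbb Q$-Brownian motion, and $dB_t=dW_t+\frac12D^0_t\,dt$. By Girsanov's theorem, the density $R_u$ of $\mathbb Q$ with respect to $\mathbb P$ on $\mathcal F_u$ satisfies
$$\log R_u=\frac12\int_0^uD^0\cdot dB-\frac18\int_0^u|D^0|^2dt=\frac12\int_0^uD^0\cdot dW+\frac18\int_0^u|D^0|^2dt.$$

Let $\bar R_u$ be $R_u$ evaluated on the path reversed over $[0,u]$. Let $\Psi_u$ be the log-acceptance ratio of the move from $X_0$ to $X_u$ with step size $u$, so that $\Psi=\Psi_1$. Given the endpoints, both $\mathbb Q$ and its reversal are Brownian bridges. Their likelihood ratio is therefore $e^{\Psi_u}$. Since $\mathbb P$ is invariant under reversal,
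$$\Psi_u=\log\bar R_u-\log R_u. \tag{8}$$

We use the martingale central limit theorem in the following form.

**(M)** Suppose continuous local martingales started at 0 have terminal brackets converging in probability to a constant $s$. Then their terminal values converge in law to $\mathrm N(0,s)$, asymptotically independently of any bounded initial variables. If their stochastic exponentials are likelihood ratios, then these ratios are uniformly integrable and the two laws are mutually contiguous, by Le Cam's first lemma.

By A1 and (M), $\mathbb P$ and $\mathbb Q$ are mutually contiguous on each $\mathcal F_u$. Convergence in probability to a constant thus has the same meaning under both.

**Lemma 1.** *We have $\gamma_{01}=\gamma_{10}$. Let $(\omega,\omega')$ be a centred Gaussian pair, independent of $X_0$, with covariances $tI$ and $uI$ and cross-covariance $sI$, where $0\le s\le t\wedge u$. Put $y=X_0-\frac t2U^1_0+\omega$ and $y'=X_0-\frac u2U^1_0+\omega'$. Then*
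$$|g_i(y)-g_j(y')|^2\to\gamma_{ij}(t+u-2s)\quad\text{in }L^1.$$

*Proof.* By contiguity, $|U^i_t-U^j_0|^2\to\gamma_{ij}(t)$ in $\mathbb P$-probability. Reversibility gives $\gamma_{01}=\gamma_{10}$.

Realize $y$ and $y'$ as the tips of a forked path. It has drift $-U^1_0/2$, and its noise splits at time $s$ into two independent branches. Compare it with the forked path that follows (1) on all three pieces. If the pieces are revealed one after another, the likelihood ratio is a stochastic exponential, whose bracket converges by A1. So the two forks are mutually contiguous.

By reversibility and the Markov property, the tips of the diffusion fork have the law of $(X_0,X_{t+u-2s})$ under $\mathbb P$. This gives convergence in probability. Uniform integrability follows from A1 and the bound
$$|g_i(y)-g_j(y')|^2\le2|g_i(y)-U^1_0|^2+2|g_j(y')-U^1_0|^2. \qquad ∎$$

By polarization, the inner product of any two differences of vectors $U^i_t$ converges in $L^1(\mathbb Q)$ to a constant. The $L^1$ norms are bounded over bounded sets of times, so time integrals of such inner products converge too.

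For $u>1$, define
$$H^j_u(z)=\mathbb E_{\mathbb Q}[D^j_u\mid X_0,\ W_1=z].$$
Let $\mathcal N=z\cdot\nabla-\Delta$, which multiplies Hermite polynomials of degree $k$ by $k$. Functions of $z$ are evaluated at $W_1$. By Mehler's formula, $H^j_u$ is the image under $u^{-\mathcal N/2}$ of a function with the same $L^2$ norm as $D^j_u$. Hence, for $m=0,1,2$,
$$\|\mathcal N^mH^j_u\|_{L^2(\mathbb Q)}\le\sup_{k\ge0}\big(k^mu^{-k/2}\big)\,\|D^j_u\|_{L^2(\mathbb Q)}. \tag{9}$$
The same bound holds after taking the inner product of $H^j_u$ and $D^j_u$ with a vector $v(X_0)$.

**Lemma 2.** *Each $\gamma_{ij}$ is $C^1$ on $(0,\infty)$, and each $\gamma_{ii}$ is nondecreasing and concave. For $0<t\le1<u$, in $L^1(\mathbb Q)$,*
$$D^i_t\cdot H^j_u\to\tfrac12\big[\gamma_{i1}(t)+\gamma_{j1}(u)-\gamma_{ij}(u-t)\big],\qquad D^i_t\cdot\mathcal NH^j_u\to t\,\gamma_{ij}'(u-t).$$

*Proof.* For $\rho\in[0,1]$, the vector $\rho^{\mathcal N}H^j_u$ is obtained from $D^j_u$ by replacing $W_u$ with $\rho W_1+\sqrt{u-\rho^2}\,Z$ and averaging over an independent standard Gaussian $Z$. Lemma 1 with $s=\rho t$ gives
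$$D^i_t\cdot\rho^{\mathcal N}H^j_u\to\tfrac12\big[\gamma_{i1}(t)+\gamma_{j1}(u)-\gamma_{ij}(t+u-2\rho t)\big]\quad\text{in }L^1.$$
By (9), the second derivative in $\rho$ of the left side is bounded in $L^1$, uniformly on $[0,1]$. So the limit has a Lipschitz derivative, and difference quotients show that the first derivatives converge in $L^1$. Taking $\rho=1$ gives both limits. The intervals $(u-1,u+1)$ cover $(0,\infty)$, which gives the regularity.

Now use Lemma 1 with $u=t$ and $s=\rho t$. By the Hermite expansion, $\mathbb E[(g_i(y)-U^1_0)\cdot(g_i(y')-U^1_0)]$ is a power series in $\rho$ with nonnegative coefficients. Its limit $\gamma_{i1}(t)-\frac12\gamma_{ii}(2t(1-\rho))$ is therefore nondecreasing and convex in $\rho$. ∎

### A.2 A smooth approximation of the log-acceptance ratio

**Lemma 3.** *For every $\eta>0$ there is $S=S(X_0,W_1)$, smooth in $W_1$, whose gradient $\nabla S$ in $W_1$ is bounded in $L^2(\mathbb Q)$ and which has the following properties.*

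*(i) $\limsup_d\mathbb E_{\mathbb Q}[|\Psi-S|\wedge1]\le\eta$.*

*(ii) For $t\in(0,1]$, $D^0_t\cdot\nabla S\to c(t)$ in $L^1(\mathbb Q)$. The function $c$ is bounded and deterministic, and $|\int_0^1c+V|\le\eta$.*

*(iii) If $v=v(X_0)$ is bounded and $v\cdot D^i_u\to0$ in probability for all $i$ and $u$, then $v\cdot\nabla S\to0$ in $L^2(\mathbb Q)$.*

*Proof.* Let $\varepsilon\in(0,1)$, and let $\vartheta$ be a smooth probability density with compact support in $(1,1+\varepsilon)$. For a sequence of random variables, put
$$\|\xi\|_*=\sup_{k>0}\ \limsup_{d\to\infty}\ \mathbb E_{\mathbb Q}[|\xi|\wedge k].$$
This is subadditive, and it equals $\limsup\mathbb E_{\mathbb Q}|\xi|$ for uniformly integrable sequences.

*Step 1: averaging over the step size.* Under $\mathbb P$, the path reversed from time 2 is again the diffusion. Write $d\bar B$ for Itô integration against its driving Brownian motion, indexed by the original time. Then
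$$\log\bar R_u=\frac12\int_0^u(U^0_t-U^1_u)\cdot d\bar B_t-\frac18\int_0^u|U^0_t-U^1_u|^2dt.$$
By Lemma 1, the two $dt$-integrals in (8) cancel in the limit, also after averaging over $u$. The stochastic Fubini theorem gives
$$\int\vartheta(u)\Psi_u\,du-\Psi_1=\frac12\int_0^{1+\varepsilon}\bar\xi_t\cdot d\bar B_t-\frac12\int_0^{1+\varepsilon}\xi_t\cdot dB_t+o_{\mathbb P}(1).$$
For $t\le1$, the integrands are $\xi_t=0$ and $\bar\xi_t=\int\vartheta(u)(U^1_1-U^1_u)\,du$. For $t>1$, they are
$$\xi_t=D^0_t\int_t^2\vartheta(u)\,du,\qquad\bar\xi_t=\int_t^2\vartheta(u)(U^0_t-U^1_u)\,du.$$
Both brackets converge to constants no larger than $\sup_{[0,\varepsilon]}\gamma_{11}+\varepsilon\sup_{[0,2]}\gamma_{01}$. This tends to 0 with $\varepsilon$, since $\gamma_{11}(0)=0$.

By (M), each stochastic integral has a Gaussian limit under $\mathbb P$ with small variance. Also, $R_2$ is uniformly integrable under $\mathbb P$ and has a lognormal limit. Applying the Cauchy–Schwarz inequality to subsequential joint limits gives
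$$\Big\|\int\vartheta(u)\Psi_u\,du-\Psi_1\Big\|_*\to0\quad\text{as }\varepsilon\to0. \tag{10}$$

*Step 2: a variance bound under $\mathbb Q$.* Let
$$F^i_u=G_i(X_u)-G_i(X_0)-U^1_0\cdot(X_u-X_0).$$
Given $X_0$, this is a function of $(u,W_u)$, with spatial gradient $D^i_u$ and time derivative $-\frac12U^1_0\cdot D^i_u$. Expanding the Gaussian densities gives
$$\Psi_u=S_u-\frac u8|D^1_u|^2,\qquad S_u=-F^0_u+\frac12(W_u-uU^1_0)\cdot D^1_u. \tag{11}$$
Put $\bar S=\int\vartheta(u)S_u\,du$. By (10), (11) and A1, $\|\bar S-S_1\|_*\to0$ as $\varepsilon\to0$.

We claim that $\mathbb E\operatorname{Var}_{\mathbb Q}(\bar S\mid X_0)$ is bounded for fixed $\vartheta$. Let $k(u,w)$ be smooth, with derivatives of polynomial growth, and zero for $u$ outside a compact subset of $(1,2)$. Apply Itô's formula to $k(u,W_u)$ forwards and backwards in time, recalling that reversed Brownian motion has drift $-W_u/u$. On subtracting, the Laplacians cancel and two stochastic integrals of $\nabla k$ remain. Therefore
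$$\mathbb E\Big[\Big(\int\big(2\partial_uk+u^{-1}W_u\cdot\nabla k\big)du\Big)^2\Big]\le4\int\mathbb E|\nabla k|^2du.$$
By mollification this applies, given $X_0$, to $k=u\vartheta(u)F^1_u$. It shows that
$$\int\vartheta(u)(W_u-uU^1_0)\cdot D^1_u\,du+2\int(u\vartheta)'F^1_u\,du$$
is bounded in $L^2(\mathbb Q)$. The Gaussian Poincaré inequality gives $\mathbb E\operatorname{Var}(F^i_u\mid X_0)\le u\,\mathbb E|D^i_u|^2$, and the claim follows.

*Step 3: definition of $S$.* Let $\hat S=\mathbb E_{\mathbb Q}[\bar S\mid\mathcal F_1]$, and let $\bar S'$ be a copy of $\bar S$ that is conditionally independent given $\mathcal F_1$. By Step 2, $\bar S-\bar S'$ is bounded in $L^2$. Hence
$$\limsup_d\mathbb E|\bar S-\hat S|\le\limsup_d\mathbb E|\bar S-\bar S'|=\|\bar S-\bar S'\|_*\le2\|\bar S-S_1\|_*.$$
So $S=\hat S-\gamma_{11}(1)/8$ satisfies (i) when $\varepsilon$ is small.

*Step 4: the gradient of $S$.* Gaussian integration by parts gives
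$$\mathbb E[S_u\mid X_0,W_1=z]=-\mathbb E[F^0_u\mid X_0,W_1=z]+\tfrac12(z-uU^1_0)\cdot H^1_u+\tfrac{u-1}2\operatorname{div}H^1_u.$$
The field $H^1_u$ is a gradient, so its Jacobian is symmetric. It also solves $\partial_uH^1_u=\frac12(\Delta-U^1_0\cdot\nabla)H^1_u$. The gradient of the last display is therefore
$$-H^0_u+\tfrac12H^1_u+\tfrac12\mathcal NH^1_u+u\,\partial_uH^1_u.$$
Integrating by parts in $u$, we obtain
$$\nabla S=\int\Big\{\vartheta(u)\big(-H^0_u+\tfrac12H^1_u+\tfrac12\mathcal NH^1_u\big)-(u\vartheta)'H^1_u\Big\}\,du.$$
The $L^2$ bound follows from (9). So does (iii), because $|D^i_u|^2$ is uniformly integrable.

By Lemma 2, the limit in (ii) exists and equals $c(t)=\int\vartheta(u)c_u(t)\,du$, where
$$\begin{aligned}c_u(t)={}&-\tfrac12\big[\gamma_{01}(t)+\gamma_{01}(u)-\gamma_{00}(u-t)\big]+\tfrac14\big[\gamma_{01}(t)+\gamma_{11}(u)-\gamma_{01}(u-t)\big]\\&+\tfrac u2\gamma_{11}'(u)-\tfrac{u-t}2\gamma_{01}'(u-t).\end{aligned}$$
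Integrate over $t\in[0,1]$, treating the last term by parts, and let $u\downarrow1$. The terms in $\int_0^1\gamma_{01}$ cancel, and the limit is $-V$. This proves (ii) for small $\varepsilon$. ∎

### A.3 The Gaussian limit

Call a sequence $v$ of functions or vector fields *slow* if $|v(X_t)-v(X_0)|\to0$ in probability for every fixed $t$. The next proposition with $F=1$ completes the proof of Theorem 1. The general case is needed in Appendix B.

**Proposition 1.** *Assume A0 and A1. For every bounded slow function $F$ and every $\beta\in\mathbb R$,*
$$\mathbb E_{\mathbb Q}\big[F(X_0)e^{i\beta\Psi}\big]=\pi(F)\,e^{-(\beta^2+i\beta)V/2}+o(1).$$
*Consequently $V\ge0$, and $\mathbb E_{\mathbb Q}[F(X_0)(1\wedge e^\Psi)]=a\,\pi(F)+o(1)$.*

*Proof.* Write $F$ for $F(X_0)$. Let $M_t=\frac12\int_0^tD^0\cdot dW$ and $K=\frac14\int_0^1\gamma_{01}$. Then $[M]_1\to K$ in probability, and $\log R_1=M_1+K/2+o(1)$.

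Let $\tau$ be the first time that $[M]$ reaches $K+1$, so that $\mathbb Q(\tau\le1)\to0$. For real $\alpha$, the martingale
$$\mathcal E_t=\exp\big(i\alpha M_{t\wedge\tau}+\tfrac12\alpha^2[M]_{t\wedge\tau}\big)$$
is bounded. With $S$ from Lemma 3, put $\varphi(t)=\mathbb E_{\mathbb Q}[F\mathcal E_te^{i\beta S}]$. Integration by parts on Wiener space, given $X_0$, yields
$$\varphi(t)=\varphi(0)-\frac{\alpha\beta}2\int_0^t\mathbb E_{\mathbb Q}\big[F\mathcal E_se^{i\beta S}\mathbf 1_{s<\tau}\,D^0_s\cdot\nabla S\big]ds.$$
By Lemma 3(ii), the integral equals $\int_0^tc\varphi\,ds+o(1)$, uniformly for $t\le1$. Gronwall's lemma gives
$$\varphi(1)=\varphi(0)\exp\Big(-\frac{\alpha\beta}2\int_0^1c\Big)+o(1).$$

By (8), (M) and contiguity, $\Psi$ is tight under $\mathbb Q$. Pass to a subsequence along which $(F,M_1,\Psi)$ converges in law under $\mathbb Q$, with limit $(F_*,M_*,\Psi_*)$. Letting $\eta\to0$ above, we get, for $\zeta=i\alpha$,
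$$\mathbb E\big[F_*e^{\zeta M_*+i\beta\Psi_*}\big]=e^{\zeta^2K/2-i\zeta\beta V/2}\,\mathbb E\big[F_*e^{i\beta\Psi_*}\big]. \tag{12}$$
Since $M_*$ is Gaussian, both sides are entire in $\zeta$. So (12) holds for all complex $\zeta$.

Take $\zeta=i\beta-1$, for which $\zeta^2+\zeta=i\zeta\beta=-(\beta^2+i\beta)$. By (8), (12) and the uniform integrability of $R_1^{-1}$ under $\mathbb Q$,
$$\mathbb E_{\mathbb P}\big[Fe^{i\beta\log\bar R_1}\big]=\mathbb E_{\mathbb Q}\big[FR_1^\zeta e^{i\beta\Psi}\big]\to e^{-(\beta^2+i\beta)(K-V)/2}\,\mathbb E\big[F_*e^{i\beta\Psi_*}\big].$$
On the left, slowness lets us replace $F(X_0)$ by $F(X_1)$. Reversal and (M) then show that the same quantity converges to $e^{-(\beta^2+i\beta)K/2}\,\mathbb E[F_*]$. Comparing the two limits proves the formula. The last assertion follows from Lévy's continuity theorem, applied with $F$ shifted to be positive. ∎

## Appendix B. Proof of Theorem 2

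Let $\mathcal L=\frac12(\Delta-g_0\cdot\nabla)$ be the generator of (1). Write $\delta w=w(X_1)-w(X_0)$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\pi)$. Norms and expectations are under $\pi$ or $\mathbb P$ unless marked otherwise.

Put
$$J=R_1\wedge\bar R_1=R_1\,(1\wedge e^\Psi).$$
This variable is invariant under reversal, and
$$\langle w,(I-P)w'\rangle=\tfrac12\mathbb E[J\,\delta w\,\delta w'],\qquad\langle w,(I-T_1)w'\rangle=\tfrac12\mathbb E[\delta w\,\delta w']. \tag{13}$$
So $P$ is obtained from $T_1$ by attaching a conductance $J$ to each transition. We show that over many steps $J$ can be replaced by the constant $a$.

For real $p$, the Cauchy–Schwarz inequality and the supermartingale property of stochastic exponentials give
$$(\mathbb ER_1^p)^2\le\mathbb E\exp\Big(\frac{2p^2-p}4\int_0^1|D^0_t|^2dt\Big).$$
By A2(c) and Jensen's inequality, $J$ and $J^{-1}$ are therefore bounded in every $L^p$ with $p<\infty$.

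### B.1 Inequalities for convex potentials

For convex $G$ and $1<p<\infty$, the following known inequalities hold, with constants depending only on $p$:
$$\|\nabla T_tw\|_\infty\le t^{-1/2}\|w\|_\infty,\qquad\|\nabla^2w\|_2\le2\|\mathcal Lw\|_2, \tag{14}$$
$$\|\nabla T_1w\|_p\le C_p\|\delta w\|_p,\qquad\|\delta w\|_p\le C_p\|\nabla w\|_p, \tag{15}$$
$$C_p^{-1}\|\nabla w\|_p\le\|(-\mathcal L)^{1/2}w\|_p\le C_p\|\nabla w\|_p. \tag{16}$$
The Hessian carries the Hilbert–Schmidt norm. Its bound is the integrated Bochner inequality [3], and (16) is Bakry's theorem on Riesz transforms [2, 5].

We recall where the other three bounds come from. For smooth convex $G$, the derivative flow $\Xi_s$ of (1) is a contraction. Bismut's formula [10] states that, for any constant $k$,
$$\partial_eT_tw(x)=t^{-1}\,\mathbb E_x\Big[(w(X_t)-k)\int_0^t\Xi_se\cdot dB_s\Big].$$
This gives the first bounds in (14) and (15), and also $\|\nabla T_tw\|_p\le C_pt^{-1/2}\|w\|_p$. By duality, the latter gives $\|w-T_1w\|_p\le C_p\|\nabla w\|_p$. The Gaussian $L^p$ Poincaré inequality [24], applied to the driving noise, gives $\|w(X_1)-T_1w(X_0)\|_p\le C_p\|\nabla w\|_p$. Together these prove the second bound in (15).

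For non-smooth convex $G$, approximate $G$ at fixed $d$ by mollified Moreau–Yosida envelopes. The gradients converge almost everywhere and locally boundedly, so by Girsanov's theorem the diffusions converge in total variation on bounded time intervals. The upper bounds on derivatives, written for $T_t$, $(s-\mathcal L)^{-1}$ and $(s-\mathcal L)^{-1/2}$ with $s>0$, pass to the limit by lower semicontinuity. The second bound in (15) passes to the limit for smooth compactly supported $w$ and extends by density. The second bound in (16) follows from the first by duality.

For any vector field $\omega$, the spectral theorem gives $\|\omega(X_t)-\omega(X_0)\|_2^2\le t\|\nabla\omega\|_2^2$. Combining this with (14) and Itô's formula, we get, for $w$ in the domain of $\mathcal L$,
$$\|\nabla w(X_t)-\nabla w(X_0)\|_2\le2\sqrt t\,\|\mathcal Lw\|_2,\qquad\|\delta w-\nabla w(X_0)\cdot B_1\|_2\le3\|\mathcal Lw\|_2. \tag{17}$$

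### B.2 Slow directions do not affect acceptance

**Lemma 4.** *If $v$ is a bounded slow vector field, then $v(X_0)\cdot D^i_u\to0$ in probability for all $i$ and $u$.*

*Proof.* It suffices to show that $v(X_0)\cdot\xi(0)\to0$, where $\xi(s)$ is either $U^i_{s+u}-U^i_s$ or $U^0_s-U^1_s$. By Lemma 1, $\xi(s)\cdot\xi(s+t)$ converges in probability to a constant $\varrho(t)$. For $t\ge u$, this constant is respectively
$$\tfrac12\big[\gamma_{ii}(t+u)+\gamma_{ii}(t-u)\big]-\gamma_{ii}(t)\qquad\text{or}\qquad\gamma_{01}(t)-\tfrac12\gamma_{00}(t)-\tfrac12\gamma_{11}(t).$$
The first tends to 0 as $t\to\infty$, because $\gamma_{ii}$ is concave and nondecreasing. The second does so by A2(b).

Given an integer $m$, choose $t$ with $m\sup_{s\ge t}|\varrho(s)|\le1$. With probability tending to one, the Gram matrix of $\xi(0),\xi(t),\dots,\xi((m-1)t)$ has operator norm at most $\varrho(0)+2$. On this event,
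$$\sum_{k<m}\big(v(X_0)\cdot\xi(kt)\big)^2\le C,$$
with $C$ independent of $m$. By slowness we may replace $v(X_0)$ by $v(X_{kt})$ in the $k$th term. Stationarity then gives $\limsup_d\mathbb E[(v(X_0)\cdot\xi(0))^2\wedge1]\le C/m$. Let $m\to\infty$. ∎

**Lemma 5.** *Let $v$ and $v'$ be slow vector fields, evaluated at $X_0$. Suppose that $v$ is bounded and that $v'$ is bounded in $L^2$. Then*
$$\mathbb E\big[(J-a)\,v\cdot B_1\mid X_0\big]\to0\ \text{ in }L^1,\qquad\mathbb E\big[(J-a)(v\cdot B_1)(v'\cdot B_1)\big]\to0.$$

*Proof.* Projecting $v'$ onto a ball of radius $k$ preserves slowness and changes $v'$ by $O(k^{-1/3})$ in $L^{3/2}$. By Hölder's inequality we may therefore assume that $v'$ is bounded.

Let $\alpha(x)=1\wedge e^x$, so that $\mathbb E_{\mathbb P}[J\xi]=\mathbb E_{\mathbb Q}[\alpha(\Psi)\xi]$ for $\mathcal F_1$-measurable $\xi$. By Lemma 4 and uniform integrability,
$$v\cdot(B_1-W_1)=\frac12\int_0^1v\cdot D^0_t\,dt\to0\quad\text{in }L^2(\mathbb Q),$$
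and likewise for $v'$. So under $\mathbb Q$ we may replace $B_1$ by $W_1$. We may also replace $\Psi$ by the variable $S$ of Lemma 3, at a cost $O(\sqrt\eta)$.

For any sequence $F=F(X_0)$ with $|F|\le1$, Gaussian integration by parts and Lemma 3(iii) give
$$\mathbb E_{\mathbb Q}\big[F\alpha(S)\,v\cdot W_1\big]=\mathbb E_{\mathbb Q}\big[F\alpha'(S)\,v\cdot\nabla S\big]\to0.$$
Since $\mathbb E_{\mathbb P}[v\cdot B_1\mid X_0]=0$, the first assertion follows on letting $\eta\to0$. In the same way,
$$\mathbb E_{\mathbb Q}\big[\alpha(S)(v\cdot W_1)(v'\cdot W_1)\big]=\mathbb E_{\mathbb Q}\big[\alpha(S)\,v\cdot v'\big]+o(1).$$
The function $v\cdot v'$ is bounded and slow. By Proposition 1, the right side is $a\,\pi(v\cdot v')+O(\eta)+o(1)$. Since $\mathbb E_{\mathbb P}[(v\cdot B_1)(v'\cdot B_1)]=\pi(v\cdot v')$, the second assertion follows. ∎

### B.3 Comparison of the resolvents

To prove (4), it suffices to treat arbitrary sequences $n=n_d\to\infty$ and $w_0=w_{0,d}$ with $|w_0|\le1$. Put $\varepsilon=1/n$ and
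$$\mathsf A=\varepsilon(\varepsilon+I-P)^{-1},\qquad\mathsf B=\varepsilon(\varepsilon-a\mathcal L)^{-1},\qquad\phi=\mathsf Bw_0.$$
Then $|\mathcal L\phi|\le C\varepsilon$, and $|\nabla\phi|\le C\sqrt\varepsilon$ by (14). Define
$$\rho(X_0)=\varepsilon^{-1/2}\,\mathbb E\big[(J-a)\,\delta\phi\mid X_0\big].$$
Under reversal, $J$ is unchanged and $\delta\phi$ changes sign. Hence $\pi(\rho)=0$ and
$$-2\langle\rho,w\rangle=\varepsilon^{-1/2}\,\mathbb E\big[(J-a)\,\delta\phi\,\delta w\big]. \tag{18}$$

The conductances are not bounded below, so the Dirichlet form of $P$ controls $\delta w$ only in $L^p$ for $p<2$. The next lemma is adapted to this.

**Lemma 6.** *Uniformly over bounded functions $w$, we have $|\langle\rho,w\rangle|\le o(1)\,\|\delta w\|_{3/2}$.*

*Proof.* By (17), the bounded field $v=\varepsilon^{-1/2}\nabla\phi$ is slow, and $\varepsilon^{-1/2}\delta\phi-v\cdot B_1\to0$ in $L^2$. By Itô's formula, $\varepsilon^{-1/2}\delta\phi$ is bounded in every $L^p$ with $p<\infty$. So the convergence holds in all these spaces. Lemma 5 and interpolation then give $\|\rho\|_p\to0$ for every $p<\infty$.

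A log-concave measure has a spectral gap, so $\zeta=(-\mathcal L)^{-1/2}\rho$ is well defined. We first show that $\|\zeta\|_2\to0$. Take any sequence $w$ with $\|\nabla w\|_2\le1$, and choose $m=m_d\to\infty$ such that $\sqrt m\,\|\rho\|_2\to0$. The spectral theorem gives
$$\|w-T_mw\|_2\le\sqrt m,\qquad\|\mathcal LT_mw\|_2\le m^{-1/2},\qquad\|\nabla T_mw\|_2\le1.$$
The first bound gives $\langle\rho,w-T_mw\rangle\to0$. By (17), the field $v'=\nabla T_mw$ is slow, and $\delta T_mw-v'\cdot B_1\to0$ in $L^2$. So (18) and Lemma 5 give $\langle\rho,T_mw\rangle\to0$. As $w$ was arbitrary, $\|\zeta\|_2\to0$.

Next, (18), Hölder's inequality, (15) and (16) give
$$|\langle\rho,w\rangle|\le C\|\delta w\|_{4/3}\le C\|(-\mathcal L)^{1/2}w\|_{4/3}.$$
Thus $\zeta$ is bounded in $L^4$, and by interpolation $\|\zeta\|_3\to0$. Finally, for bounded $w$,
$$|\langle\rho,w\rangle|\le\|\rho\|_3\,\|w-T_1w\|_{3/2}+\|\zeta\|_3\,\|(-\mathcal L)^{1/2}T_1w\|_{3/2}.$$
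Both $L^{3/2}$ norms are at most $C\|\delta w\|_{3/2}$, by Jensen's inequality, (16) and (15). ∎

**Proposition 2.** *We have $\sup_{|w_0|\le1}\|\mathsf Aw_0-\mathsf Bw_0\|_2\to0$.*

*Proof.* Let $w=\phi-\mathsf Aw_0$ and $\mathcal D=\langle w,(I-P)w\rangle$. Then $|w|\le2$ and $\mathcal D\le8$. By (13) and Hölder's inequality,
$$\|\delta w\|_{3/2}^2\le2\|J^{-1}\|_3\,\mathcal D\le C\mathcal D.$$
Consequently, for $t\le1$,
$$\|w-T_tw\|_2^2\le\tfrac12\|\delta w\|_2^2\le2\|\delta w\|_1\le C\mathcal D^{1/2}.$$
The resolvent equations give $(\varepsilon+I-P)w=a\mathcal L\phi+(I-P)\phi$. Take the inner product with $w$, and use (13), (18) and Lemma 6:
$$\varepsilon\|w\|_2^2+\mathcal D=-\sqrt\varepsilon\,\langle\rho,w\rangle+a\int_0^1\langle\mathcal L\phi,\,w-T_tw\rangle\,dt\le o(1)\sqrt{\varepsilon\mathcal D}+C\varepsilon\mathcal D^{1/4}.$$
Since $\mathcal D\le8$, this gives $\mathcal D=O(\varepsilon)$. The right side is then $o(\varepsilon)$, so $\|w\|_2\to0$. ∎

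### B.4 Proof of (4)

The operators $\mathsf A$ and $\mathsf B$ are self-adjoint with spectrum in $[0,1]$, and they are contractions of $L^\infty$. By telescoping, Proposition 2 extends to any fixed power. By the Weierstrass theorem, it extends to any continuous function of the operators. The function $y\mapsto e^{1-1/y}$ gives
$$\|e^{-n(I-P)}w_0-T_{an}w_0\|_2\to0.$$

We have $x^n-e^{-n(1-x)}\to0$ uniformly on $[-1+n^{-1/2},1]$. It remains to show that $\|w\|_2\to0$, where $w$ is the projection of $w_0$ onto the spectral subspace of $P$ for $[-1,-1+n^{-1/2}]$. We have
$$\tfrac12\mathbb E\big[J\,(w(X_0)+w(X_1))^2\big]\le\langle w,(I+P)w\rangle\le n^{-1/2}.$$
So $w(X_0)+w(X_1)\to0$ in probability. Let $\tilde w=\tanh w$. Since $T_1$ is positive semidefinite,
$$2\|\tilde w\|_2^2\le\mathbb E\big[(\tilde w(X_0)+\tilde w(X_1))^2\big]\to0.$$
Thus $w\to0$ in probability, and hence in $L^1$, because $\|w\|_2\le1$. Finally $\|w\|_2^2=\langle w,w_0\rangle\le\|w\|_1\to0$. This proves (4). The total variation statement follows because $d\nu/d\pi\le b$. ∎

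### B.5 Proof of (5)

Let $\mathsf d(t)=\sup_{\nu\text{ warm}}\|\nu T_t-\pi\|_{\rm TV}$, which is nonincreasing.

We first bound $t_{\rm mix}$ from below. The isoperimetric profile of a log-concave measure is concave [18]. With Cheeger's inequality, this gives a set $E$ with $\pi(E)=1/2$ and boundary measure $\pi^+(E)\le CC_{\rm P}^{-1/2}$. As in [14], the gradient bound in (14) gives by duality
$$\|\mathbf 1_E-T_t\mathbf 1_E\|_1\le\sqrt t\,\pi^+(E).$$
Taking $\nu=\pi(\cdot\mid E)$ shows that $\mathsf d(t)\ge\frac12-C\sqrt{t/C_{\rm P}}$. So $t_{\rm mix}\ge C_{\rm P}/C\to\infty$.

Next we claim that, for every $\eta\in(0,1)$,
$$\limsup_d\mathsf d\big((1+\eta)t_{\rm mix}\big)<\epsilon<\liminf_d\mathsf d\big((1-\eta)t_{\rm mix}\big). \tag{19}$$
If this fails, then along a subsequence there are times $t$ and $t'=t+\eta t_{\rm mix}/2$ with $\mathsf d(t)\to\epsilon$ and $\mathsf d(t')\to\epsilon$. Choose a warm $\nu$ that attains $\mathsf d(t')$ up to $o(1)$, and let $w=d(\nu T_t)/d\pi-1$. Then $|w|\le b$, and its positive and negative parts satisfy $\pi(w_\pm)\to\epsilon$. Uniformly for $s\le t'-t$,
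$$\pi(T_sw_+\wedge T_sw_-)=\tfrac12\big(\|w\|_1-\|T_sw\|_1\big)\to0.$$

It follows that $k(z)=\langle w_+,T_{2zC_{\rm P}}w_-\rangle$ tends to 0 on a fixed interval $(0,z_0)$. The functions $k$ are holomorphic and bounded on $\operatorname{Re}z>0$, so by Vitali's theorem they tend to 0 for every $z>0$. But the Poincaré inequality gives
$$|k(z)-\pi(w_+)\pi(w_-)|\le b^2e^{-z},$$
which is a contradiction for large $z$. This proves (19).

Apply (4) at $n=\lceil(1+\eta)t_{\rm mix}/a\rceil$ and at $n=\lfloor(1-\eta)t_{\rm mix}/a\rfloor$. The distance of the chain from $\pi$ is nonincreasing, so by (19), $n_{\rm mix}$ lies between these two values for large $d$. Letting $\eta\to0$ proves (5). ∎

## Appendix C. Proof of Theorem 3

We return to the original scale, where $d\sigma^3=\ell^3$, and write $g=\nabla G$. Assumptions A0 and A2(a) are immediate. By A3(b), $N\le\Lambda d$, and $|\sum_jy_je_j|^2\le\Lambda\sum_jy_j^2$ for all real $y_j$. The matrix $\omega_{jl}=e_j\cdot e_l$ has bounded operator norm. So does the matrix $(\omega_{jl}^2)$, whose row sums are at most $\Lambda$.

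Our main tool is the identity
$$\pi(\operatorname{div}\xi)=\pi(g\cdot\xi), \tag{20}$$
for locally Lipschitz vector fields $\xi$ which, together with their derivatives, grow at most polynomially.

### C.1 Moment bounds

Let $\Upsilon=1+|\nabla f|^2/d$. Every subgradient of $G$ at $x$ has squared norm at most $Cd\,\Upsilon(x)$. Put $\chi(t)=e^{-|t|}$ and
$$\mathcal C_\tau=\frac1{d\tau}\sum_j\chi(r_j/\tau).$$
This is a normalized count of the kinks within distance about $\tau$.

**Lemma 7.** *For every $\theta>0$,*
$$\pi(e^{\theta\Upsilon})\quad\text{and}\quad\sup_{\tau\ge d^{-1/2}}\pi(e^{\theta\mathcal C_\tau})\quad\text{are bounded}. \tag{21}$$
*Moreover, for all $\tau>0$,*
$$\sum_j\|p_j\|_\infty\le Cd,\qquad\sum_{j\ne l}\omega_{jl}^2\,\pi\big(\chi(r_j/\tau)\chi(r_l/\tau)\big)\le Cd\tau^{3/2}. \tag{22}$$

*Proof.* For $k>0$, apply (20) to $\xi=E\,\nabla f$, where $E=e^{\theta(\Upsilon\wedge k)}$. We have
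$$g\cdot\nabla f\ge\tfrac12|\nabla f|^2-Cd,\qquad\operatorname{div}\xi\le\big(\Lambda d+2\theta\Lambda|\nabla f|^2/d\big)E.$$
For $d\ge8\theta\Lambda$, this gives $\pi(\Upsilon E)\le C\pi(E)$. Splitting according to whether $\Upsilon\le2C$ gives $\pi(E)\le2e^{2C\theta}$. Let $k\to\infty$. In particular, $\pi(|g|^2)\le Cd$.

Let $\hat\chi$ be a bounded primitive of $\chi$, and let $\xi=\sum_je_j\hat\chi(r_j/\tau)$. Then $|\xi|\le C\sqrt d$ and $\operatorname{div}\xi=d\,\mathcal C_\tau$. For $\tau\ge d^{-1/2}$ we also have $|\nabla\mathcal C_\tau|\le C\sqrt d$. Applying (20) to $e^{\theta\mathcal C_\tau}\xi$ gives
$$\pi\big((\mathcal C_\tau-\Upsilon')e^{\theta\mathcal C_\tau}\big)\le0,\qquad\Upsilon'=C(1+\theta)\Upsilon.$$
Hence $\pi(e^{\theta\mathcal C_\tau}\mathbf 1\{\mathcal C_\tau>\Upsilon'+1\})\le\pi(\Upsilon'e^{\theta\Upsilon'})$, which proves (21).

For arbitrary numbers $t_j$, apply (20) to $\sum_je_j\hat\chi((r_j-t_j)/\tau)$ and let $\tau\to0$. This gives $\sum_jp_j(t_j)\le Cd$.

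Finally, take
$$\xi=\sum_{j\ne l}\omega_{jl}^2\,\hat\chi(r_j/\tau)\,\chi(r_l/\tau)\,(e_j-\omega_{jl}e_l).$$
The vector $e_j-\omega_{jl}e_l$ is orthogonal to $e_l$, so
$$\operatorname{div}\xi=\tau^{-1}\sum_{j\ne l}\omega_{jl}^2(1-\omega_{jl}^2)\,\chi(r_j/\tau)\chi(r_l/\tau).$$
The matrix bounds above give $|\xi|^2\le C\sum_l\chi(r_l/\tau)^2$, whose mean is at most $Cd\tau$. Now use (20), the Cauchy–Schwarz inequality and $1-\omega_{jl}^2\ge1/\Lambda$. ∎

### C.2 A law of large numbers near the kinks

Let $\mathcal H$ be the $L^2$ space of functions $\phi(t,z)$, for Lebesgue measure in $t\in\mathbb R$ and standard Gaussian measure in $z\in\mathbb R$. For $s>0$, put
$$Q_s(\phi)=\frac1{ds}\Big|\sum_jm_je_j\phi_j\Big|^2,\qquad\phi_j=\phi\big(r_j(X)/s,\ e_j\cdot Z\big).$$

**Lemma 8.** *For all $s>0$, $\mathbb EQ_s(\phi)\le C\|\phi\|_{\mathcal H}^2$. If $s\to0$ and $ds^2\to\infty$, then $Q_s(\phi)\to\kappa\|\phi\|_{\mathcal H}^2$ in $L^1$.*

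*Proof.* The bound follows from (22). Since $\sqrt{Q_s}$ is a seminorm, it suffices to prove the limit for a dense set of $\phi$. We take $\phi=\partial_t\Theta$ with $\Theta\in C_c^\infty(\mathbb R^2)$. These functions are dense, because an element of $\mathcal H$ orthogonal to all of them is constant in $t$ and hence zero.

We use the following criterion, in which derivatives are taken in $x$:
$$Y=d^{-1}\operatorname{div}\xi+o_{L^1}(1),\quad\mathbb E|\xi|^2=o(d),\quad|\nabla Y|\le C\sqrt d\quad\Longrightarrow\quad Y\to0\text{ in }L^1. \tag{23}$$
Indeed, (20) applied to $\xi\tanh Y$ gives
$$\mathbb E[Y\tanh Y]\le d^{-1}\,\mathbb E\big[|\xi|\,(|g|+|\nabla Y|)\big]+o(1)\to0.$$

*Off-diagonal terms.* Let
$$Y=\frac1{ds}\sum_{j\ne l}m_jm_l\omega_{jl}\phi_j\phi_l,\qquad\xi=\sum_jm_je_j\Theta_j\sum_{l\ne j}\omega_{jl}m_l\phi_l.$$
Then
$$d^{-1}\operatorname{div}\xi=Y+\frac1{ds}\sum_{j\ne l}m_jm_l\omega_{jl}^2\,\Theta_j\,(\partial_t\phi)_l.$$
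By (22), the last term is $O(\sqrt s)$ in $L^1$. Also $\mathbb E|\xi|^2\le C\sum_l\mathbb E\phi_l^2\le Cds$, and $|\nabla Y|\le C\sqrt d/(ds^2)$. So $Y\to0$ by (23).

*Diagonal terms.* The sum $(ds)^{-1}\sum_jm_j^2\phi_j^2$ is Lipschitz in $Z$ with constant $C/(\sqrt d\,s)\to0$. We may therefore replace it by its mean over $Z$. This mean is $K_s$, where
$$K_\tau=\frac1{d\tau}\sum_jm_j^2\,k(r_j/\tau),\qquad k(t)=\mathbb E\,\phi(t,Z_1)^2.$$
Let $\hat k$ be a primitive of $k$. For $\tau'\le\tau$, we have $K_{\tau'}-K_\tau=d^{-1}\operatorname{div}\xi$, with
$$\xi=\sum_jm_j^2e_j\big[\hat k(r_j/\tau')-\hat k(r_j/\tau)\big].$$
The bracket is bounded, and it vanishes unless $|r_j|\le C\tau$. So $\mathbb E|\xi|^2\le Cd\tau$ by (22). Using (20) and letting $\tau'\to0$ gives
$$\big|\mathbb EK_\tau-\kappa_d\|\phi\|_{\mathcal H}^2\big|\le C\sqrt\tau.$$
By A3(c), we can choose $\tau\ge s$ with $\tau\to0$ and $C_{\rm P}/(d\tau^4)\to0$. Then (23), with $\tau'=s$, gives $K_s-K_\tau\to0$ in $L^1$. The Poincaré inequality gives $\operatorname{Var}K_\tau\le CC_{\rm P}/(d\tau^4)\to0$. ∎

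### C.3 Verification of A1 and A2

The $j$th kink can change a subgradient between $x$ and $x+y$ only if $|r_j(x)|\le|e_j\cdot y|$. So for $v\in\partial G(x)$, $v'\in\partial G(x+y)$ and $\tau\le1$,
$$|v'-v|^2\le C|y|^2+C\,\#\{j:|r_j(x)|\le|e_j\cdot y|\}\le C\big(d\tau\,\mathcal C_\tau(x)+|y|^2/\tau^2\big). \tag{24}$$

Let $\mu=\lambda+\sigma^2$. Our assumption on $\lambda$ gives $\mu=o(\sigma^{3/2})$. We can therefore fix $\tau\ge d^{-1/2}$ with $\tau/\sigma\to0$ and $\mu^2/(\sigma\tau^2)\to0$. Since $d\sigma^3=\ell^3$, (24) becomes
$$\sigma^2|v'-v|^2\le o(1)\Big(\mathcal C_\tau(x)+\frac{|y|^2}{\mu^2d}\Big), \tag{25}$$
with a deterministic $o(1)$.

*Assumption A1.* Let $u$ range over a bounded set, and put $s=\sigma\sqrt u$. By (2), $g_j(X)$ is a subgradient of $G$ at a point $X+y$, and $g_i(Y_u)$ is a subgradient at a point $X+sZ+y'$. By (2), (21) and the Lipschitz bound on $\nabla f$,
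$$\mathbb E|y|^2+\mathbb E|y'|^2\le C\mu^2d.$$
By (22), $\mathbb E\,\mathcal C_\tau(X+sZ)\le C$ for all $s\ge0$. So (25) lets us replace $\sigma(g_i(Y_u)-g_j(X))$ by $\sigma(g(X+sZ)-g(X))$, with an error that tends to 0 in $L^2$ uniformly in $u$.

The contribution of $\nabla f$ to this vector has mean square $O(\sigma^4d)\to0$. The squared norm of the remaining part is
$$\ell^3\sqrt u\;Q_s(\phi),\qquad\phi(t,z)=\operatorname{sgn}(t+z)-\operatorname{sgn}t,$$
and $\|\phi\|_{\mathcal H}^2=4\mathsf c$. Consider any convergent sequence $u_d\to u$. If $u>0$, the limit in Lemma 8 applies. If $u=0$, the bound in Lemma 8 applies. This proves A1 with $\gamma_{ij}(u)=4\mathsf c\kappa\ell^3\sqrt u$. All the $\gamma_{ij}$ are equal, so A2(b) holds.

*Assumption A2(c).* By (2) and (25), $\sigma^2|g_1-g|^2\le o(1)(\mathcal C_\tau+\Upsilon)$. By (21), this has bounded exponential moments of every order.

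It remains to treat $\sigma^2|g(L_t)-g(L_0)|^2$ for $t\le\sigma^2$. Write $L_t=L_0+B_t+y$, where $y=-\frac12\int_0^tg(L_s)\,ds$. At most $\Lambda|y|^2/\sigma^2$ indices have $|e_j\cdot y|>\sigma$. So (24) gives
$$\sigma^2|g(L_t)-g(L_0)|^2\le C\big(\sigma^2|B_t|^2+|y|^2+\sigma^2|\iota|^2\big),$$
where the vector $\iota$ has entries
$$\iota_j=1\wedge\Big(2+\frac{|e_j\cdot B_t|-|r_j(L_0)|}\sigma\Big)_+.$$
We bound the exponential moments of the three terms separately.

- The first is at most $\sigma^4$ times a $\chi^2_d$ variable, and $\sigma^4d\to0$.
- The second is at most $C\sigma^4d$ times the average of $\Upsilon(L_s)$ over $[0,\sigma^2]$. Jensen's inequality, stationarity and (21) apply.
- For the third, condition on $L_0$. Then $\sigma|\iota|$ is a $C\sigma$-Lipschitz function of the standard Gaussian vector $B_t/\sqrt t$, with mean square at most $C\,\mathcal C_\sigma(L_0)$. Gaussian concentration gives $\mathbb E[e^{\theta\sigma^2|\iota|^2}\mid L_0]\le2e^{C\theta\mathcal C_\sigma(L_0)}$ for large $d$, and (21) applies again.

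Hölder's inequality combines these bounds and proves A2(c).

### C.4 Conclusion

With $\gamma_{ij}(u)=4\mathsf c\kappa\ell^3\sqrt u$, formula (3) gives
$$V=4\mathsf c\kappa\ell^3\Big(1-\frac13-\frac14-\frac14\Big)=\frac23\,\mathsf c\kappa\ell^3.$$
Theorem 1 gives the stated $a(\ell)$, and Theorem 2 gives (4).

Applying (20) to $\xi=x-\mathbb EX$ gives
$$d^2\le\mathbb E|X-\mathbb EX|^2\;\pi(|g|^2)\le CC_{\rm P}d^2.$$
So $C_{\rm P}\ge1/C$, and $C_{\rm P}/\sigma^2\to\infty$. Now (7) follows from (5).

Finally, put $x=\sqrt V/2$. Then $\ell^2a(\ell)$ is a constant multiple of $x^{4/3}\Phi(-x)$, which is strictly log-concave on $(0,\infty)$. Its unique maximizer solves $4\Phi(-x)=3x\Phi'(x)$. This gives $x\approx0.915$ and $a=2\Phi(-x)\approx0.360$. ∎
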